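# CYCLING OF PRIMAL-DUAL INTERIOR POINT METHODS WITH DIFFERENT PRIMAL AND DUAL STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Roos and Vial showed that, for linear programming, the method of Kojima et al. tolerates different step sizes in the primal and the dual space, provided that they are safeguarded. In practice the safeguard is dropped: each step covers a fixed fraction $\eta$ of the distance to the boundary, up to the full Newton step. We show that the method may then cycle. For every $\eta\in(0,1)$ and every fixed centering parameter $\sigma\in(0,1)$ there are a linear program and a strictly feasible starting pair for which, in exact arithmetic, the iterates are periodic and the duality gap is a positive constant. If $\eta\ge0.99$ and $\sigma\ge0.01$ the period can be four. The textbook form of Mehrotra's predictor-corrector method can also cycle, for every fixed $\eta$. If $\sigma$ is fixed and the smaller step size is used in both spaces, the gap tends to zero from every strictly feasible pair.*

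**Keywords:** Linear programming, primal-dual method, step size, cycling, predictor-corrector method.

**Résumé.** – *Nous montrons que la méthode primale-duale peut cycler lorsque les pas primal et dual sont choisis séparément, comme une fraction fixe de la distance à la frontière, sans dépasser le pas de Newton. Pour toute fraction et tout paramètre de centrage fixés dans $(0,1)$, il existe un programme linéaire et un point initial strictement admissible dont les itérés exacts sont périodiques. La forme usuelle de la méthode de Mehrotra peut aussi cycler. À centrage fixe, si le plus petit des deux pas est utilisé dans les deux espaces, le saut de dualité tend vers zéro.*

**Mots clés :** Programmation linéaire, méthode primale-duale, longueur de pas, cyclage, méthode prédicteur-correcteur.

## 1. INTRODUCTION

In [13], Roos and Vial studied the potential reduction method of Kojima *et al.* [7] for the problems

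$$(P)\quad \min\,(c^Tx:\ Ax=b,\ x\ge0),$$

$$(D)\quad \max\,(b^Ty:\ A^Ty+s=c,\ s\ge0).$$

Motivated by implementations, they allowed the primal and the dual step size to differ. They showed that, for $\nu\ge\sqrt n$, suitably safeguarded steps still reduce the potential

$$(n+\nu)\ln x^Ts-\sum_{j=1}^n\ln x_js_j$$

by a constant. They also proved that the duality gap decreases, but only for equal step sizes.

The step sizes of the implementations are not safeguarded in this way. Since [9] it has been customary to move, in each space separately, a fixed fraction $\eta$ of the distance to the boundary. The same rule appears in the textbook form [16, Chapter 10] of Mehrotra's predictor-corrector method [10]. In this paper we ask whether the freedom to take different step sizes remains harmless under this rule.

We first show that with equal step sizes, and a fixed centering parameter $\sigma\in(0,1)$, no safeguard is needed: the gap tends to zero from every strictly feasible pair.

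We then show that with different step sizes the method can cycle, as the simplex method can [2]. The cycle lies in the interior of the feasible region, its duality gap is constant, and in every iteration one of the two steps is a full Newton step. For $\eta\ge0.99$ and $\sigma\ge0.01$ we give cycles of length four. Longer cycles exist for all $\eta,\sigma\in(0,1)$. Finally, we show that the textbook predictor-corrector method can cycle for every fixed $\eta\in(0,1)$. In these results the problem, which has real data, and the starting pair depend on the parameters, and arithmetic is exact.

We know of no earlier example of cycling for these methods. Kojima *et al.* [6] proved convergence for modified long-step rules. The lower bounds in [1] [3] [15] concern methods that converge. Mascarenhas [8] showed that primal affine scaling with $\eta=0.999$ can converge to a nonoptimal point. Cartis [4] showed that a Mehrotra-type corrector method can stall, and it is remarked in [12, Chapter 14] that Mehrotra's method may diverge. Conditions under which both objective values are monotone, which would exclude our cycles, are given in [11].

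We prescribe the iterates first and fit a problem to them afterwards, using cyclic symmetry. This idea has been used for first-order methods; see [5].

**Notation.** We write $e$ for the all-one vector, and $X$, $S$ for the diagonal matrices formed from $x$, $s$. The null space and the range of a matrix are denoted by $\mathcal N$ and $\mathcal R$. A feasible pair with $x>0$ and $s>0$ is called *interior*, and $\mu=x^Ts/n$.

## 2. SEARCH DIRECTIONS AND STEP SIZES

At an interior pair the system

$$S\Delta x+X\Delta s=r,\qquad \Delta x\in\mathcal N(A),\quad \Delta s\in\mathcal R(A^T)\tag{1}$$

has a unique solution for each $r$, and $\Delta x^T\Delta s=0$. Let $\bar\alpha_x$ and $\bar\alpha_s$ be the largest steps, possibly infinite, along $\Delta x$ and $\Delta s$ that keep $x$ and $s$ nonnegative. Given $\eta\in(0,1)$, the usual step sizes are

$$\alpha_x=\min\{1,\eta\bar\alpha_x\},\qquad \alpha_s=\min\{1,\eta\bar\alpha_s\}.\tag{2}$$

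The next pair is $(x+\alpha_x\Delta x,\ s+\alpha_s\Delta s)$.

The *basic method* takes $r=\sigma\mu e-Xs$, with $\sigma\in(0,1)$ fixed. Up to a positive factor this gives the direction of [7] [13], with $\sigma=n/(n+\nu)$.

The *predictor-corrector method* first solves (1) with $r=-Xs$, which gives $(\Delta x^a,\Delta s^a)$. Let $\mu^a$ be the value of $\mu$ after the steps $\min\{1,\bar\alpha_x\}$ and $\min\{1,\bar\alpha_s\}$ along these vectors. The method then solves (1), at the original pair, with

$$r_j=\sigma\mu-x_js_j-\Delta x^a_j\Delta s^a_j,\qquad \sigma=(\mu^a/\mu)^3,$$

and applies (2). At feasible pairs the infeasible-start versions of both methods coincide with those just described.

## 3. EQUAL STEP SIZES

In this section the basic method uses $\alpha=\min\{\alpha_x,\alpha_s\}$ in both spaces. The following is Lemma 3 of [13]. It follows by summing the equations in (1).

LEMMA 1: *Each iteration multiplies the duality gap by $1-(1-\sigma)\alpha$.*

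It remains to exclude that the step sizes tend to zero.

THEOREM 1: *Let $\sigma,\eta\in(0,1)$. If the basic method uses the step size $\min\{\alpha_x,\alpha_s\}$ in both spaces, then the duality gap tends to zero from every interior pair.*

*Proof:* Suppose not. Then $\alpha\to0$ by Lemma 1. Put $w=Xs/(\sigma\mu)$, $p=X^{-1}\Delta x$ and $q=S^{-1}\Delta s$. We have

$$\sum_i w_i=n/\sigma,\qquad w_i(p_i+q_i)=1-w_i,\qquad \sum_i w_ip_iq_i=0.$$

Since $\mu$ decreases, the next vector $w^+$ satisfies

$$w_i^+\ge(1-\eta)^2w_i,\qquad w_i^+\ge w_i+\alpha(1-w_i)+\alpha^2w_ip_iq_i.\tag{3}$$

Let $G_j$ be the sum of the $j$ smallest entries of $w$. We show by downward induction that $G_j$ stays away from zero. This is clear for $j=n$. Assume it for $j+1$. Then for some $\varepsilon\in(0,1/2]$ at most $j$ entries of $w$ are smaller than $\varepsilon$, in every iteration.

Let $J$ be any set of $j$ indices. If $\sum_Jw_i\ge\varepsilon$, then $\sum_Jw_i^+\ge(1-\eta)^2\varepsilon$. Otherwise all entries outside $J$ lie in $[\varepsilon,n/\sigma]$, so

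$$\sum_{i\in J}w_ip_iq_i=-\sum_{i\notin J}w_ip_iq_i\ge-\sum_{i\notin J}\frac{(1-w_i)^2}{4w_i}\ge-C,$$

with $C$ independent of the iteration. In this case (3) gives

$$\sum_Jw_i^+\ge\sum_Jw_i+\alpha(j-\varepsilon-C\alpha)\ge\sum_Jw_i$$

as soon as $C\alpha\le1/2$. Hence eventually $G_j^+\ge\min\{G_j,(1-\eta)^2\varepsilon\}$, which completes the induction.

Thus all $w_i$ stay away from zero. Since $\sum w_i(p_i^2+q_i^2)=\sum(1-w_i)^2/w_i$, the vectors $p$ and $q$ are bounded. By (2) this contradicts $\alpha\to0$. $\square$

## 4. DIFFERENT STEP SIZES

From now on the step sizes are given by (2). We look for a run in which $\sigma\mu$ has a constant value $\tau>0$, while $(\alpha_x,\alpha_s)$ alternates between $(\beta,1)$ and $(1,\beta)$ for some $\beta\in(0,1)$.

Consider one pair of complementary variables. In iteration $k$, let $z_k$ be the variable that takes the short step, $u_k$ its direction, and $\xi_k$ the other variable. This leads to the following definition.

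Let $T$ be even. A *track* is a pair of $T$-periodic sequences $z>0$ and $u$ such that, with $\xi_k=z_{k-1}+\beta u_{k-1}$,

$$z_kz_{k+1}+\xi_ku_k=\tau,\tag{4}$$

$$z_{k+1}\ge(1-\eta)\xi_k,\qquad \beta u_k\ge-\eta z_k\tag{5}$$

for all $k$. Note that $\xi_k>0$. The track is *blocking* if $\beta u_k=-\eta z_k$ for some $k$.

Indices are taken modulo $T$, and sums run over one period. We put $\langle f,g\rangle_m=\sum_kf_kg_{k+m}$. For a finite family of tracks, in which repetitions are allowed, $[f,g]_m$ denotes the sum of $\langle f,g\rangle_m$ over the family.

LEMMA 2: *Suppose that a finite family of tracks contains a blocking track, and that*

*(a) $[z,z]_m$ and $[u,z]_m$ do not depend on $m$, for odd $m$;*

*(b) $[u,u]_m=0$ for odd $m$;*

*(c) the sum of $\sum_k(\xi_kz_k-\tau/\sigma)$ over the family is zero.*

*Then on some linear program the basic method has a $T$-periodic run of interior pairs with constant duality gap.*

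*Proof:* Introduce one coordinate for each track of the family and each shift $j$ modulo $T$. Let $\mathbf z^k,\mathbf u^k,\boldsymbol\xi^k\in\mathbb R^n$ have the entries $z_{k+j},u_{k+j},\xi_{k+j}$. Then $(\mathbf u^k)^T\mathbf z^l=[u,z]_{l-k}$, and similarly for the other inner products.

Let $L$ be spanned by the vectors $\mathbf z^k-\mathbf z^0$ and $\mathbf u^k$ with $k$ even. By (a) and (b), the vectors $\mathbf z^l-\mathbf z^1$ and $\mathbf u^l$ with $l$ odd lie in $L^\perp$. Choose $A$ with $\mathcal N(A)=L$, and put $b=A\mathbf z^0$, $c=\mathbf z^1$. Then the pairs

$$(x^k,s^k)=(\mathbf z^k,\boldsymbol\xi^k)\quad(k\text{ even}),\qquad (x^k,s^k)=(\boldsymbol\xi^k,\mathbf z^k)\quad(k\text{ odd})$$

are interior. By (c) they all have $\sigma\mu=\tau$.

Let $k$ be even. By (4), the vectors $\Delta x=\mathbf u^k\in L$ and $\Delta s=\mathbf z^{k+1}-\boldsymbol\xi^k\in L^\perp$ solve (1) with $r=\tau e-Xs$. The first inequality in (5) gives $\alpha_s=1$. The second holds with equality in some coordinate, because all shifts of a blocking track are present. Hence $\alpha_x=\beta$, and the next pair is $(\boldsymbol\xi^{k+1},\mathbf z^{k+1})$. For odd $k$ the two spaces change roles. $\square$

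To meet (a)–(c) exactly we use a simple lemma, in the spirit of the averaging sets of [14].

LEMMA 3: *Let $\Gamma\subset\mathbb R^d$, and suppose that every nonzero linear function is negative somewhere on $\Gamma$. Suppose also that $\Gamma$ contains the image of a smooth map $\varphi$, defined on a connected open set, and that this image lies in no affine hyperplane. Then every vector of $\mathbb R^d$ is a finite sum of elements of $\Gamma$.*

*Proof:* The partial derivatives of $\varphi$, taken at all points, span $\mathbb R^d$. So the map $(t_1,\dots,t_d)\mapsto\sum\varphi(t_i)$ has a surjective derivative somewhere, and its image contains a ball. Adding copies of this ball, we see that the finite sums of elements of $\Gamma$ cover balls of arbitrarily large radius.

By the first hypothesis, finitely many $\gamma_i\in\Gamma$ generate $\mathbb R^d$ as a convex cone. Every vector is therefore within distance $\sum\|\gamma_i\|$ of a nonnegative integer combination of them. Take a covered ball of larger radius. Its translates by these combinations cover $\mathbb R^d$. $\square$

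THEOREM 2: *Let $0.99\le\eta<1$ and $0.01\le\sigma<1$. There is a linear program, with a two-dimensional primal feasible region, on which the basic method with step sizes (2) has a cycle of four interior pairs. The step sizes alternate between $(1/80,1)$ and $(1,1/80)$.*

*Proof:* Take $T=4$, $\beta=1/80$ and $\tau=3249/4$. For $k=0,1,2,3$ let

$$z=(1,\,1,\,81,\,81),\qquad u=(10,\,650,\,-630,\,10),\qquad \xi=\tfrac18(649,\,9,\,73,\,585).\tag{6}$$

Substitution shows that this is a track, and that

$$\langle u,z\rangle_1=\langle u,z\rangle_3=1640,\qquad \langle u,u\rangle_1=-409200,\qquad \sum_k\xi_kz_k=6744.5.$$

There are also constant tracks, given by

$$u=-tz,\qquad z^2(1-t+t^2/80)=\tau,\qquad 0\le t\le80\eta,\tag{7}$$

whenever the quadratic factor is positive. Its roots are $t_0=1.0128\ldots$ and $78.987\ldots$. So we may take any $t\in[0,t_0)$. We may also take $t=80\eta$, which gives a blocking track.

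All these tracks satisfy (a) individually. Conditions (b) and (c) ask that the vectors

$$\Phi=\Big(\langle u,u\rangle_1,\ \sum_k(\xi_kz_k-\tau/\sigma)\Big)$$

have sum zero. For $t=0$, $\Phi$ is a positive multiple of $(0,-1)$. As $t\uparrow t_0$ its direction tends to $(1,t_0^{-3})$, and $t_0^{-3}>0.9$. For (6) the first entry is $-409200$, and the second exceeds $-4\tau/\sigma\ge-324900>-0.8\cdot409200$. These vectors therefore generate the plane as a convex cone.

The curve $\Phi(t)$, $0<t<t_0$, lies on no line, because $t^2$, $1-t/80$ and $1-t+t^2/80$ are linearly independent. By Lemma 3 the vector $\Phi$ of the blocking track is cancelled by finitely many others, and Lemma 2 applies.

Finally, $u_{k+2}-u_k=-8(z_{k+2}-z_k)$ on all tracks used. Hence $L$ is spanned by the two independent vectors $\mathbf z^2-\mathbf z^0$ and $\mathbf u^0$. $\square$

*Remark:* The example need not be large, since a constant track needs only one coordinate. Let $\eta=0.9995$. Take 14 copies of the four shifts of (6), one coordinate (7) with $t=79.96$, and one coordinate (7) with $t\approx1.0102$ chosen so that (b) holds. Then $n=58$, and the method cycles for the value $\sigma\approx0.117$ determined by (c).

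## 5. ARBITRARY PARAMETER VALUES

We now show that a smaller $\eta$ is no remedy. Rule (2) limits the rate at which a variable decreases, but not the rate at which it increases. A long track can therefore descend slowly and return in one jump.

Fix $\eta\in(0,1)$. Let $T$ be a large multiple of 4, and put

$$\tau=1,\qquad \beta=\exp(-T^{1/2}),\qquad R=\exp(T^{1/4}),\qquad \rho=1-\eta/5.$$

Let $\Omega$ be the set of $T$-periodic sequences $z$ such that, for all $k$,

$$R^{-1}<z_k<R,\qquad r_k:=z_{k+1}/z_{k-1}>1-\eta/2.$$

This set is open and convex. We write

$$v_k=\frac{1-z_kz_{k+1}}{z_{k-1}}=\frac1{z_{k-1}}-z_kr_k,\qquad \varepsilon_k=\frac{\beta u_k}{z_k}.$$

Then $\xi_k=z_{k-1}(1+\varepsilon_{k-1})$, and (4) becomes $u_k=v_k/(1+\varepsilon_{k-1})$, that is,

$$\varepsilon_k=\frac{\beta v_k/z_k}{1+\varepsilon_{k-1}}.\tag{8}$$

LEMMA 4: *Let $T$ be large enough. Each $z\in\Omega$ belongs to a track with $\varepsilon_k=O(\beta R^2)$, which depends smoothly on $z$. Moreover, there is a blocking track.*

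*Proof:* On $\Omega$ we have $|v_k/z_k|\le R^2$. So the right-hand side of (8) is a contraction of $[-1/2,1/2]$ into itself. Hence (8) has a unique periodic solution in this interval. It is $O(\beta R^2)$, it is smooth in $z$ by the implicit function theorem, and it satisfies (5).

For the second statement take $z_k=1$ for even $k$, and

$$z_{1+2i}=\max\{1,(1+\eta/\beta)\rho^i\},\qquad 0\le i<T/2.$$

For large $T$ we have $z_{-1}=1$, so $v_{-1}=0$. The recursion (8), started from $\varepsilon_{-1}=0$, is then periodic. It gives $\varepsilon_0=-\eta$. For $k\ne0$ we have $|v_k/z_k|\le1$, and so by induction $|\varepsilon_k|\le\beta/(1-\eta)$. Since $r_k\ge\rho$, (5) holds. $\square$

We call the tracks in the first statement *regular*. On them $u_k$ is very close to $v_k$, and $\xi_k$ to $z_{k-1}$.

Let $T$ tend to infinity through some set of multiples of 4. A quantity is *negligible* if it is $O(T^{-D})$ for every $D$, uniformly in its indices. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to a negligible term.

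The problem data will not appear again. From here on $a,b,c$ denote $T$-periodic coefficient sequences that vanish at even indices.

LEMMA 5: *Let $W\ge1$, $\gamma$, $a_m$, $b_m$ and $c_m=c_{-m}$ be bounded independently of $T$, and put*

$$F(z)=\gamma\sum_k(z_{k-1}z_k-W)+\sum_{k\text{ even}}\sum_la_{l-k}z_kz_l+\sum_{k,l}\big(b_{l-k}v_kz_l+c_{l-k}v_kv_l\big).$$

*Suppose that, for each fixed $D$, we have $F(z)\gtrsim0$ uniformly for $z\in\Omega$ with $T^{-D}\le z_k\le T^D$. Then $c$ is negligible. If also $\sum a_m=\sum b_m=0$, then $\gamma$, $a$ and $b$ are negligible.*

*Proof:* Let $K=T^D$, where $D\ge1$ is fixed but arbitrary. A quantity that does not depend on $D$, and is $O(T^2/K)$ for each $D$, is negligible. A coefficient that has been shown to be negligible may be dropped from $F$.

For $J\in\{K,K^2\}$ define a *dip* $P^{j,J}$ and a *bump* $Q^{j,J}$ by

$$P^{j,J}_{j-1-2i}=\min\{1,\rho^{-i}/J\},\qquad Q^{j,J}_{j+1+2i}=\max\{1,J\rho^i\},\qquad 0\le i<T/2,$$

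with all other entries equal to 1. The dip differs from 1 only within $O(\log T)$ places before $j$, and the bump only within $O(\log T)$ places after $j$. Both have $r_j=J$, and $\rho\le r_k\le1$ for $k\ne j$. Products of sequences are taken entrywise. Since $\rho^2>1-\eta/2$, all sequences used below lie in $\Omega$ for large $T$.

*Step 1: the coefficients $c$.* Let $m$ be odd, $1\le m\le T/2$. First take $z=K^2P^{0,K^2}P^{m,K}$. Then $1\le z_k\le K^2$, $z_0\ge K$ and $z_m=K^2$. Hence $v_0,v_m\le1-K^3$, while $|v_k|\le K^2$ for all other $k$. It follows that

$$F(z)/(v_0v_m)=2c_m+O(T^2/K).$$

So $c_m\gtrsim0$. By symmetry this holds for all $m$.

Next take $z=\frac12P^{0,K^2}P^{m,K^2}Q^{m,K}$. Then $z_k\le K$, $z_0\le1/2$ and $z_m=1/2$. At the even indices, $K^2\le v_0\le2K^2$ and $-K\le v_k\le2K^2$. At the odd indices, $v_m=2K^2-K^3/2$, and $|v_k|\le2K^2$ for $k\neq m$. Therefore

$$F(z)=-K^3\sum_{k\text{ even}}c_{m-k}v_k+O(T^2K^4).$$

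Since $c\gtrsim0$, each term of the sum is at least $-O(K)$. Thus $c_mv_0\le O(T^2K)$, and $c_m\lesssim0$. This proves the first statement.

From now on we drop $c$, and assume $\sum a_m=\sum b_m=0$.

*Step 2: the coefficient $\gamma$.* The constant sequence $z_k=\sqrt w$ gives $F=\gamma T(w-W)$. Taking $w=1/2$ and $w=W+1$ we get $\gamma\approx0$.

*Step 3: half of the coefficients $b$.* Put

$$\bar b_m=\sum_{0\le i<T/2}\rho^ib_{m+2i}.$$

Let $m$ be odd, $1\le m\le3T/4$, and let $\hat z=P^{0,K^2}Q^{m-1,K}$. The two factors differ from 1 on disjoint sets of odd indices. For $0\le i<T/2$ we have

$$\hat z_{m+2i}=K\rho^i+O(1),\qquad 1/\hat z_{-1-2i}=K^2\rho^i+O(1).$$

In particular $\sum_lb_{l-k}\hat z_l=K\bar b_{m-k}+O(T)$ for even $k$.

For $z=K^2\hat z$ we have $v_0\le1-K^4$, while all $z_k$ and all other $|v_k|$ are at most $K^3$. So

$$F(z)=v_0K^2\big(K\bar b_m+O(T)\big)+O(T^2K^6).$$

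Division by $|v_0|K^3$ gives $\bar b_m\lesssim0$.

For $z=K^{-2}\hat z$ we have $v_{-2i}=K^2(K^2\rho^i+O(1))$, and $v_k=O(K^2)$ for odd $k$. So

$$F(z)=K^3\sum_{0\le i<T/2}\rho^i\,\bar b_{m+2i}+O(T^2K^2),$$

and the sum is $\gtrsim0$.

Let $m\le T/2+3$. Each term of this sum with $i\ge1$ is $\lesssim0$, because either $m+2i\le3T/4$ or $\rho^i$ is negligible. Hence $\bar b_m\approx0$. Since $\bar b_m-\rho\bar b_{m+2}=(1-\rho^{T/2})b_m$, we obtain

$$b_m\approx0,\qquad 1\le m\le T/2+1.\tag{9}$$

*Step 4: the remaining coefficients.* Let $\delta^j$ be the periodic sequence that equals 1 at $j$ and 0 elsewhere. Take $z=1+d/K$, where $d=\delta^0\pm\delta^j$ and $j\ne0$. Then $v_k=-(d_k+d_{k+1})/K+O(K^{-2})$. Using $\sum a_m=\sum b_m=0$ we find

$$K^2F(z)=-2b_1\pm\big(a_j-b_j-b_{-j}-b_{1+j}-b_{1-j}\big)+O(T/K).$$

Since $b_1\approx0$, the expression in brackets is negligible. For even $j$ this says $b_{1-j}\approx-b_{1+j}$, which together with (9) gives $b\approx0$. For odd $j$ it then gives $a_j\approx0$. $\square$

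THEOREM 3: *For all $\sigma,\eta\in(0,1)$ there is a linear program on which the basic method with step sizes (2) has a periodic run of interior pairs with constant duality gap.*

*Proof:* Consider the expressions

$$\Lambda=\gamma\sum_k(\xi_kz_k-1/\sigma)+\sum_{m\text{ odd}}\big(a_m\langle z,z\rangle_m+b_m\langle u,z\rangle_m+c_m\langle u,u\rangle_m\big),$$

where $a_m=a_{-m}$, $c_m=c_{-m}$ and $\sum a_m=\sum b_m=0$. Each track defines a linear form $\Phi$ on the space of such tuples $(\gamma,a,b,c)$. A family satisfies (a)–(c) exactly when its forms have sum zero.

We claim that, for large $T$, every nonzero tuple makes $\Lambda$ negative on some regular track. Otherwise, for infinitely many $T$ there is a tuple of maximum norm 1 with $\Lambda\ge0$ on all regular tracks. Replacing $u_k$ by $v_k$ and $\xi_k$ by $z_{k-1}$ changes $\Lambda$ by $O(\beta T^2R^8)$, which is negligible. The result is the function $F$ of Lemma 5, with $W=1/\sigma$ and with $2a$ in place of $a$. So all coefficients are negligible, contrary to the normalization.

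Fix such a large $T$. The forms of the regular tracks are a smooth image of $\Omega$. By the claim, applied to a tuple and to its negative, they lie in no affine hyperplane. By Lemma 3, finitely many of them cancel the form of a blocking track. Now apply Lemma 2. $\square$

## 6. THE PREDICTOR-CORRECTOR METHOD

We keep the notation of Section 5, and put

$$M=2R,\qquad \sigma=(1-1/M)^3.$$

A track must now also carry the predictor. An *extended track* consists of $T$-periodic sequences $z>0$, $u$ and $\pi$ that satisfy (5) and

$$z_kz_{k+1}+\xi_ku_k=1+\xi_kz_k\pi_k(1+\pi_k).\tag{10}$$

Put $g_k=\xi_{k+1}\pi_{k+1}$ and $h_k=-z_k(1+\pi_k)$. Then

$$\xi_kh_k+z_kg_{k-1}=-\xi_kz_k,\tag{11}$$

and the right-hand side of (10) equals $1-h_kg_{k-1}$.

LEMMA 6: *Suppose that a finite family of extended tracks contains a blocking one and satisfies (c), and that the smallest and largest values of $\pi$ in the family are $-M$ and $M-1$. Suppose further that, for odd $m$ and all $f,f'\in\{u,g,h\}$, the sums $[z,z]_m$ and $[f,z]_m$ do not depend on $m$, and $[f,f']_m=0$. Then on some linear program the predictor-corrector method has a $T$-periodic run of interior pairs with constant duality gap.*

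*Proof:* Proceed as in Lemma 2, adding the vectors $\mathbf g^k$ and $\mathbf h^k$ with $k$ even to the generators of $L$. Those with $k$ odd lie in $L^\perp$.

For even $k$, (11) shows that the predictor is $(\mathbf h^k,\mathbf g^{k-1})$. Relative to the current pair its entries are $-(1+\pi)$ and $\pi$. So the step to the boundary is $1/M$ in both spaces, and $\mu^a=(1-1/M)\mu$. The method therefore selects the value of $\sigma$ fixed above, and $\sigma\mu=1$ by (c).

By (10) the final direction is $(\mathbf u^k,\ \mathbf z^{k+1}-\boldsymbol\xi^k)$. The rest of the proof is unchanged. $\square$

Equation (10) adds the term $\beta\pi_k(1+\pi_k)$ to the right-hand side of (8). The proof of Lemma 4 thus gives an extended track with $\varepsilon_k=O(\beta R^2)$, depending smoothly on $(z,\pi)$, whenever $z\in\Omega$ and $|\pi_k|<R$ for all $k$. We again call it regular.

In place of the earlier $\Lambda$ we consider

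$$\Lambda=\gamma\sum_k(\xi_kz_k-1/\sigma)+\sum_{m\text{ odd}}\Big(a_m\langle z,z\rangle_m+\sum_fb^f_m\langle f,z\rangle_m+\sum_{f,f'}c^{ff'}_m\langle f,f'\rangle_m\Big).$$

Here $f,f'\in\{u,g,h\}$, $a_m=a_{-m}$, $c_m^{ff'}=c_{-m}^{f'f}$ and $\sum_m a_m=\sum_m b^f_m=0$.

LEMMA 7: *For large $T$, every nonzero choice of these coefficients makes $\Lambda$ negative on some regular extended track.*

*Proof:* Suppose not. For infinitely many $T$ take coefficients of maximum norm 1 with $\Lambda\ge0$ on all regular extended tracks. With a negligible error in $\Lambda$ we may put

$$\xi_k=z_{k-1},\qquad u_k=v_k+z_k\pi_k(1+\pi_k),\qquad g_k=z_k\pi_{k+1}.$$

We show that all coefficients are negligible, and drop them as we go. As before, $K=T^D$ with $D$ arbitrary.

*Step 1.* For $\pi=0$ we have $u=v$, $g=0$ and $h=-z$. Then $\Lambda$ has the form $F$ with $c=c^{uu}$. By the first part of Lemma 5, $c^{uu}\approx0$.

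*Step 2.* For $z=1$, $\Lambda$ is now a polynomial in $\pi$ of degree at most three. Its cubic part is

$$2\sum_{k,l}\kappa_{l-k}\pi_k^2\pi_l,\qquad \kappa_j=c^{ug}_{j-1}-c^{uh}_j.$$

The choices $\pi=\pm K\delta^0$ give $\kappa_0\approx0$. The four choices $\pi=K(\pm\delta^0\pm\delta^j)$ then give $\kappa_j\pm\kappa_{-j}\approx0$. Hence $\kappa\approx0$. Considering even and odd $j$ separately, we get $c^{ug}\approx c^{uh}\approx0$.

*Step 3.* Let $\pi^\circ_k=0$ for even $k$, and $\pi^\circ_k=-1$ for odd $k$. For $\pi=\pi^\circ$ we have $u=v$. Also $g_k=h_k=-z_k$ for even $k$, and $g_k=h_k=0$ for odd $k$. So $\Lambda$ has the form $F$, with $2a-b^g-b^h$ and $b^u$ in place of $a$ and $b$. By Lemma 5,

$$\gamma\approx0,\qquad b^u\approx0,\qquad 2a\approx b^g+b^h.\tag{12}$$

*Step 4.* Take $\pi=\pi^\circ\pm\delta^j/K$. Let $z=1$, or $z=1+(\eta/5)\delta^i$ with $i$ even. Exactly one of the entries $g_l,h_l$ with $l$ odd is nonzero. Call it $f_l$. By the choice of $j$ and of the sign, it can be any of these entries and can have either value $\pm1/K$.

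The terms of $\Lambda$ that pair an even index with an odd-indexed entry of $z$ sum to zero, because these entries equal 1. Hence

$$\Lambda\approx f_l\sum_{k\text{ even}}\big(b^f-2c^{fg}-2c^{fh}\big)_{k-l}\,z_k+O(T/K^2).$$

So the sum is negligible. Comparing the two choices of $z$, we find $b^f\approx2(c^{fg}+c^{fh})$ for $f\in\{g,h\}$. Together with (12) this gives

$$\Lambda\approx\sum_{f,f'\in\{g,h\}}\ \sum_{m\text{ odd}}c_m^{ff'}\langle f+z,\ f'+z\rangle_m.\tag{13}$$

*Step 5.* Use the same sequences, but with $i$ odd. At the even indices $g+z$ and $h+z$ vanish, except for one arbitrary entry, which equals $\pm1/K$. At the odd indices both equal $z+O(1/K)$. The argument of Step 4, applied to (13), gives $c^{fg}+c^{fh}\approx0$ for $f\in\{g,h\}$.

Thus $b^g$, $b^h$ and $a$ are negligible. By symmetry, $c^{gg}\approx-c^{gh}\approx-c^{hg}\approx c^{hh}$. Writing $c=c^{gg}$, we are left with

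$$\Lambda\approx\sum_{k,l}c_{l-k}\,z_k\theta_k\,z_l\theta_l,\qquad \theta_k=1+\pi_k+\pi_{k+1}.$$

*Step 6.* Let $l$ be odd, and let $\theta=\pm(\delta^0-\delta^2)+\delta^l-\delta^{l+2}$. The alternating sum of $\theta$ is zero, so $\theta$ arises from a bounded periodic $\pi$. Using both signs we get

$$c_lz_0z_l-c_{l+2}z_0z_{l+2}-c_{l-2}z_2z_l+c_lz_2z_{l+2}\approx0.$$

Let $z_0$ and $z_l$ range independently over $\{1,1+\eta/5\}$, with all other entries equal to 1. The mixed difference gives $c_l\approx0$. So all coefficients are negligible, contrary to the normalization. $\square$

THEOREM 4: *For every $\eta\in(0,1)$ there is a linear program on which the predictor-corrector method of Section 2, with step sizes (2), has a periodic run of interior pairs with constant duality gap.*

*Proof:* Fix a large $T$, and start with two extended tracks. The first is the blocking track of Lemma 4, with $\pi=0$. The second has $z=1$, $\pi=(M-1)\delta^0-M\delta^1$ and $u_k=\pi_k(1+\pi_k)$. It satisfies (10), and it satisfies (5) because $0\le\beta u_k\le\beta M^2$.

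As in the proof of Theorem 3, Lemmas 7 and 3 provide finitely many regular extended tracks whose linear forms cancel those of these two. They have $|\pi_k|<R<M-1$. The whole family therefore satisfies the hypotheses of Lemma 6. $\square$

*Remark:* The starting pair is part of each construction. We have not shown that the cycles attract nearby iterates, or that they can be reached from the central path. The proofs of Theorems 3 and 4 give no useful bound on $n$. The results do not cover rules in which $\eta$ varies, such as the original step heuristic of [10], and Theorem 1 is not claimed for the predictor-corrector method.

For the basic method, Theorem 1 yields a simple remedy. Accept the different step sizes when they reduce the gap by at least a fixed fraction, and use the smaller one in both spaces otherwise. Then either the first case occurs infinitely often or Theorem 1 eventually applies, so the gap tends to zero.
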